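# FedMRS: The Minimax Time of Federated Simultaneous Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated simultaneous training, $M$ models compete for the time of $N$ clients. Existing methods come with upper bounds at best, which leaves open how fast the models can be trained and how the clients should be divided among them. We determine the minimax wall-clock time for smooth non-convex tasks with noisy gradients and heterogeneous data, for every matrix of client–task computation times. The answer is a sum of two explicit terms, a dilation and a congestion. It is tight up to logarithmic factors and a constant factor in the accuracy. The lower bound covers all randomized algorithms, including asynchronous ones that reallocate clients during training. The upper bound is attained by FedMRS, a synchronous algorithm whose rounds run at several rates. At high accuracy the optimal time reduces to three matrix norms, which determine the speedup over sequential training. We also show that keeping only one model in a client's memory can cost a factor of nearly $M$.

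## 1 INTRODUCTION

A federated system often trains several unrelated models on the same devices. Askin et al. (2024) proposed FedAST for this setting. It sends requests to uniformly random clients, aggregates the replies through asynchronous buffers, and shifts resources toward tasks with more heterogeneous data. Its experiments measure the wall-clock time until every task is finished. Its analysis, however, counts the server updates of each task separately, so the competition for clients does not enter the guarantee. We study that competition directly:

*What is the least time in which a shared pool of clients can train a given collection of models?*

**Why Single-Task Bounds Are Not Enough.** Training the tasks in sequence costs the sum of their individual times, and no method can beat the largest of those times. These two quantities can differ by a factor of $M$. The position of the optimum between them depends on which clients each task needs.

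**Why Allocation Is Not Ordinary Scheduling.** The work to be scheduled is not given in advance. A task may omit a few clients, reuse old gradients from others, and subsample the rest. The best choice depends on the other tasks, because a fast client may be more valuable elsewhere. A lower bound must also allow the server to discover where each task is hard and to move resources accordingly.

**Our Contributions.** After formalizing the problem in Section 2, we give the following results.

- We introduce FedMRS, a **Fed**erated **M**ulti**R**ate **S**imultaneous training algorithm (Section 3). It allocates clients by linear programming and needs no assumption on staleness.
- We prove that its running time is nearly optimal among all algorithms, for every matrix of computation times (Theorem 1).
- We derive closed forms for the optimal time and for the gain over sequential training (Corollaries 1 and 2). We also treat tasks of unknown difficulty (Corollary 3).
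- We separate clients that hold one model from clients that can suspend a computation (Theorem 2). This shows that the one logarithm in Theorem 1 that is not a logarithm of $N$ cannot be removed.

**Related Work.** Bhuyan et al. (2022) compare simultaneous and sequential training by using upper bounds on round counts as proxies. Chang et al. (2023), Askin et al. (2024) and Zhang et al. (2025) choose allocations by optimizing terms in a convergence bound. We know of no published wall-clock lower bound for this problem.

For one model, Tyurin and Richtárik (2023) found the optimal time when only the average loss is smooth and heterogeneity is unrestricted. Maranjyan and Richtárik (2025) gave an asynchronous counterpart, and Tyurin (2026) studied similarity assumptions for convex losses. Peng et al. (2026) proved the $\sqrt N$ query lower bound for noiseless sums of individually smooth functions. None of these works has tasks competing for clients.

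Several of our tools are borrowed. The hard instance combines the rotated chain of Carmon et al. (2020), the randomly revealing oracle of Arjevani et al. (2023), and the idea of Peng et al. (2026) of spreading each link over many components. The estimator follows SPIDER (Fang et al., 2018) and its nested and tree-shaped variants (Zhou et al., 2018; Arora et al., 2023). Tiers of clients appear in Chai et al. (2020). Congestion, dilation and random delays come from job-shop scheduling (Leighton et al., 1994; Shmoys et al., 1994), as does the conflict between jobs of different frequencies (Feige and Scheideler, 2002; Mastrolilli and Svensson, 2011). Corollary 3 uses proportional fairness, following Im et al. (2018). All proofs below are self-contained.

## 2 PROBLEM FORMULATION

**Notations.** Let $[N]=\{1,\dots,N\}$ and $J=\lfloor\log_2N\rfloor+1$. The $b$-th largest entry of a vector $w$ is $w_{(b)}$. The *dyadic* numbers are $1,2,4,\dots$. When $b$ is a number of clients, $\beta$ stands for $b/N$. The symbols $O$, $\Omega$ and $\lesssim$ hide only absolute constants.

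Task $m\in[M]$ starts at the origin and has the objective

$$f_m(x)=\frac1N\sum_{i=1}^Nf_{i,m}(x).$$

Its parameters are a smoothness $L_m$, an initial gap $\Delta_m$, a noise level $\sigma_{l,m}$ and a heterogeneity level $\sigma_{g,m}$ (Assumptions 1–3 in Section 4). Dimensions are arbitrary. An algorithm *reaches accuracy* $\varepsilon=(\varepsilon_m)_m$ if, on every instance with these parameters, its outputs satisfy $\mathbb E\|\nabla f_m(\hat x_m)\|^2\le\varepsilon_m^2$ for all $m$.

**Time Model.** Client $i$ needs $h_{i,m}>0$ seconds to compute one stochastic gradient of $f_{i,m}$, and it works on one computation at a time. As in Tyurin and Richtárik (2023), communication and server arithmetic are free. Local training steps are therefore a special case.

A *one-model client* cannot suspend a computation, although it may abandon one. A *pausing client* can suspend computations and resume them later, which requires memory for several models.

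Algorithms know $h$ and the parameters. They may be randomized and may choose clients, query points and timing adaptively. We only require that the expected number of requests be bounded uniformly over instances.

**Dilation and Congestion.** Define

$$K_m=\frac{L_m\Delta_m}{\varepsilon_m^2},\qquad S_m=\frac{\sigma_{l,m}^2}{\varepsilon_m^2},\qquad G_m=\frac{\sigma_{g,m}}{\varepsilon_m},\qquad \kappa=\frac{\max_mK_m}{\min_mK_m}.$$

Throughout, we assume

$$G_m\ge1\quad\text{and}\quad K_m\ge\min\{G_m,N\}.\tag{1}$$

If $\sigma_{g,m}>0$, this holds for all small enough $\varepsilon_m$. Call $b\in[N]$ *admissible* for task $m$ if $b\ge N/(64G_m)$, and let $\mathcal B_m$ be the set of admissible sizes. The *demand* of task $m$ on $b$ clients is

$$q_m(b)=K_m\beta\left(\min\{\sqrt b,\ \beta G_m\}+S_m\beta^2\right).\tag{2}$$

We will show that any $b$ clients, with $b$ admissible, can be forced to supply order $q_m(b)$ gradients. They can also be forced to supply order $K_m\beta$ gradients one after another.

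Write $h_m=(h_{i,m})_i$ and $\pi h_m=(\pi_ih_{i,m})_i$, where $\pi$ ranges over probability vectors on $[N]$. The *dilation* and the *congestion* are

$$D=\max_m\max_{b\in\mathcal B_m}K_m\beta\,(h_m)_{(b)},\qquad C=\max_\pi\sum_{m=1}^M\max_{b\in\mathcal B_m}q_m(b)\,(\pi h_m)_{(b)}.\tag{3}$$

Set $\mathcal T=D+C$. One can read $\pi_i$ as the price of a second on client $i$. Then $C$ is the total bill when each task must buy its demand from its most expensive clients.

## 3 ALGORITHM DESCRIPTION

In FedMRS, each task splits the clients into tiers. A small tier has little weight in the objective, so it can be consulted rarely. Slow or contested clients are placed in such tiers.

**Assignment of Clients to Tiers.** For each dyadic $b\le N$, solve the following linear program over the tasks with $b\in\mathcal B_m$:

$$\min_z\ \max_i\sum_m(1-z_{i,m})\frac{h_{i,m}q_m(b)}b\quad\text{subject to}\quad 0\le z_{i,m}\le1,\quad \sum_iz_{i,m}\le b-1.\tag{4}$$

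Let $E_{m,b}$ consist of the clients with $z_{i,m}>1/2$ and the $b-1$ slowest clients for task $m$. The *level* of client $i$ for task $m$ is the largest dyadic $b\in\mathcal B_m$ with $i\notin E_{m,b}$, or $0$ if there is none.

Let $b^*$ be the largest dyadic number with $4b^*-3\le N$. Task $m$ lists the clients by nondecreasing level and forms a tier $V_{m,b}$ for each dyadic $b\in\mathcal B_m$ with $b\le b^*$. For $b<b^*$, the tier occupies positions $3b-2,\dots,6b-3$. The tier $V_{m,b^*}$ occupies positions $3b^*-2,\dots,N$. The task omits all remaining clients.

**Refreshing a Tier.** Fix a task and drop its index. Its step length is $\eta=\varepsilon/(200JL)$. Its number of steps $n$ is the least dyadic number that is at least $2000JK$.

The tier $V=V_b$ is refreshed every $2^{J-1}/b$ steps, starting at step $0$. Its *frequency* is the total number of refreshes, $\nu=nb/2^{J-1}$. Let $w_s$ be the iterate at refresh $s$, and set

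$$a=\frac{L\eta}\beta,\qquad Q=\text{least dyadic number}\ \ge\min\{\sqrt{5bJ},\ \sigma_g/a\},\qquad k=\left\lceil\frac{Q+\sigma_l^2/a^2}{J}\right\rceil.$$

A *poll of size $u$* averages samples from $V$. If $u<|V|$, a uniformly random set of $u$ clients gives one sample each. Otherwise every client in $V$ gives $\lceil u/|V|\rceil$ samples.

Let $\ell(s)$ be the largest dyadic divisor of $s$, with $\ell(0)=\infty$. Refresh $s$ produces an estimate $\hat g_s$ as follows.

- If $\ell(s)\ge Q$, then $\hat g_s$ is a poll of size $kQ$ with samples $\widetilde\nabla f_i(w_s)$.
- If $\ell=\ell(s)<Q$, then $\hat g_s$ is $\hat g_{s-\ell}$ plus a poll of size $k\ell$ with samples $\widetilde\nabla f_i(w_s)-\widetilde\nabla f_i(w_{s-\ell})$.

Every stochastic gradient $\widetilde\nabla$ is a fresh draw.

**Model Update at the Server.** Let $g^{(t)}$ be the average of the latest estimates of the tiers, weighted by tier size. The update is

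$$x^{(t+1)}=x^{(t)}-\eta\,g^{(t)}/\|g^{(t)}\|,\tag{5}$$

with no movement if $g^{(t)}=0$.

**Sharing Rounds Across Tasks.** Tiers share a round only if they have the same frequency. A frequent short round therefore never contains a rare long computation.

> **Algorithm 1: FedMRS**
>
> 1. Compute the tiers, and let $\bar n=\max_mn_m$.
> 2. For $\tau=0,\ 1/\bar n,\ \dots,\ 1-1/\bar n$:
>    - For each frequency $\nu$ such that $s=\tau\nu$ is an integer, run one round containing refresh $s$ of every tier of frequency $\nu$. Wait for all replies.
>    - For each task such that $t=\tau n_m$ is an integer, apply (5).
> 3. For each task, output a uniformly random iterate among the $n_m/2$ with the smallest $\|g^{(t)}\|$.

## 4 CONVERGENCE ANALYSIS

We use the smoothness, variance and heterogeneity assumptions of Askin et al. (2024). Their bounded-staleness assumption is not needed.

**Assumption 1 (Smoothness).** Each $\nabla f_{i,m}$ is $L_m$-Lipschitz, and $f_m(0)-\inf f_m\le\Delta_m$.

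**Assumption 2 (Bounded Variance).** Given the past, a stochastic gradient of $f_{i,m}$ at $x$ has mean $\nabla f_{i,m}(x)$ and variance at most $\sigma_{l,m}^2$.

**Assumption 3 (Bounded Heterogeneity).** For all $i$, $m$ and $x$, we have $\|\nabla f_{i,m}(x)-\nabla f_m(x)\|\le\sigma_{g,m}$.

**Theorem 1 (Minimax time).** *There are absolute constants $c_0,c_1\in(0,1)$ such that the following holds for all $N$, $M$, $h$ and all parameters satisfying (1).*

*(a) On one-model clients, FedMRS reaches accuracy $\varepsilon$ in expected time*

$$O\big((J+\log\kappa)(J^2D+J^4C)\big).$$

*On pausing clients, its requests can be scheduled in expected time $O(J^3D+J^5C)$.*

*(b) Every algorithm that reaches accuracy $c_0\varepsilon$ has expected time at least $c_1(D+C)$ on some instance, even on pausing clients.*

**Proof.** See Appendix A.3.

The difference between $\varepsilon$ and $c_0\varepsilon$ disappears at high accuracy. Suppose $G_m\ge N/c_0$ and $K_m\ge N/c_0^2$ for all $m$. Replacing $\varepsilon$ by $\varepsilon/c_0$ then keeps every size admissible and changes $\mathcal T$ by a constant factor. In this range the minimax time on pausing clients lies between $\Omega(\mathcal T)$ and $O(J^5\mathcal T)$, whatever the number of tasks.

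**Comparison with Asynchronous Training.** Every round of FedMRS ends with a barrier, while part (b) allows arbitrary asynchrony. In this model, asynchrony can therefore improve the worst-case time by at most logarithmic factors. This remains true under the shifted-exponential delays simulated by Askin et al. (Remark 1).

In those simulations, a computation time is the product of a client factor and a model factor. The prices can then be eliminated.

**Corollary 1 (Product times).** *Suppose $h_{i,m}=s_it_m$ with $s_1\ge\dots\ge s_N$. Then Theorem 1 holds with both $D$ and $C$ replaced by*

$$\mathcal T'=\max_b\ s_b\Big(\max_{m:\,b\in\mathcal B_m}t_mK_m\beta+\sum_{m:\,b\in\mathcal B_m}\frac{t_mq_m(b)}b\Big).$$

*In particular, if all $s_i=1$, then*

$$\mathcal T'=\max_mt_mK_m+\frac1N\sum_mt_mK_m\big(\min\{\sqrt N,G_m\}+S_m\big).$$

**Comparison with Existing Allocation Rules.** The last sum shows how much client time each task needs. The amount grows linearly with heterogeneity, as in FedAST's rule, but only until $G_m=\sqrt N$. It also contains a noise term.

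Spreading each task evenly over the clients can be much slower, as Mahran et al. (2026) noted for one model. By (10) below with $b=N$, a method that does so in expectation needs time $\Omega(\max_i\sum_mh_{i,m}q_m(N)/N)$. If $s_1=N^2$, all other $s_i=1$, and all $S_m\ge N^2$, this is $\Omega(N^2\mathcal T')$.

**Corollary 2 (Three norms).** *Suppose all $G_m\ge N$. Define the $M\times N$ matrices*

$$W_{mi}=K_mh_{i,m}/N,\qquad X_{mi}=W_{mi}^{2/3},\qquad Y_{mi}=(S_mW_{mi}/N^2)^{1/3}.$$

*Then, with $\|\cdot\|_{p\to p}$ the operator norm on $\ell_p$,*

$$\mathcal T\ \le\ \|W\|_{\infty\to\infty}+\|X\|_{3/2\to3/2}^{3/2}+\|Y\|_{3\to3}^3\ \lesssim\ J^3\mathcal T.$$

**Gain over Sequential Training.** The three terms are the costs of latency, client sampling and gradient noise. If the gradients are noisy and all $\varepsilon_m$ shrink by a common factor, the last term eventually dominates. Let $Y_m$ be row $m$ of $Y$. Applying the corollary to each task alone shows that the best speedup over sequential training is, up to logarithms,

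$$\frac{\sum_m\|Y_m\|_{3/2}^3}{\|Y\|_{3\to3}^3}.$$

This is an $\ell_3$ analogue of the stable rank. It equals $1$ for product times, and it approaches $M$ when $Y$ is close to a multiple of the identity. At high accuracy, simultaneous training thus gives a polynomial gain only if clients differ in *which* tasks they are good at.

**Tasks of Unknown Difficulty.** If the server can recognize a finished task, it needs much less prior knowledge. Let $h_{\min}=\min_{i,m}h_{i,m}$.

**Corollary 3.** *Suppose the $\Delta_m$ are unknown. For each task, the server has $\Gamma$ candidates for $(L_m,\sigma_{l,m},\sigma_{g,m})$, one of them correct, and it can test whether $\|\nabla f_m(x)\|\le2\varepsilon_m$. Then it can pass all $M$ tests in expected time*

$$O\big(\Gamma J^4\log(2M)\log(2N\Gamma\mathcal T/h_{\min})\cdot\mathcal T\big).$$

**The Cost of One Model per Client.** FedAST serves requests one at a time to save client memory. By Theorem 1, this costs only logarithmic factors when the values $K_m$ are polynomially related. When they are far apart, it can remove almost all the benefit of simultaneous training.

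**Theorem 2 (Price of memory).** *For every $2\le M\le N$ there are times, parameters and accuracies with $\kappa=(4N)^{M-1}$ and $\mathcal T=O(1)$ for which the following holds. Pausing clients can finish all tasks in expected time $O(\log^5N)$. On one-model clients, every algorithm needs expected time at least $M/8$ on some instance.*

Here $M$ has order $\log\kappa/\log N$. Hence the factor $\log\kappa$ in Theorem 1(a) cannot be removed.

## 5 CONCLUSION

Up to logarithmic factors and a constant in the accuracy, the time to train several federated models is their dilation plus their congestion. A fixed allocation with multirate synchronous rounds attains it. We have not optimized the constants or the powers of $\log N$. Nearly homogeneous tasks ($G_m<1$), communication costs and unreliable clients remain outside the characterization.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
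- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- B. Askin, P. Sharma, C. Joe-Wong, G. Joshi. FedAST: Federated asynchronous simultaneous training. *UAI*, 2024.
- N. Bhuyan, S. Moharir, G. Joshi. Multi-model federated learning with provable guarantees. arXiv:2207.04330, 2022.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
- Z. Chai et al. TiFL: A tier-based federated learning system. *HPDC*, 2020.
- Z.-L. Chang et al. Asynchronous multi-model dynamic federated learning over wireless networks. arXiv:2305.13503, 2023.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- U. Feige, C. Scheideler. Improved bounds for acyclic job shop scheduling. *Combinatorica*, 2002.
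- S. Im, J. Kulkarni, K. Munagala. Competitive algorithms from competitive equilibria. *J. ACM*, 2018.
- F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.
- A. Mahran, A. Maranjyan, P. Richtárik. Rescaled asynchronous SGD. arXiv:2605.13434, 2026.
- A. Maranjyan, P. Richtárik. Ringleader ASGD. arXiv:2509.22860, 2025.
- M. Mastrolilli, O. Svensson. Hardness of approximating flow and job shop scheduling problems. *J. ACM*, 2011.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding. arXiv:2609.00045, 2026.
- D. Shmoys, C. Stein, J. Wein. Improved approximation algorithms for shop scheduling problems. *SIAM J. Computing*, 1994.
- A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387, 2023.
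- H. Zhang et al. Towards optimal heterogeneous client sampling in multi-model federated learning. arXiv:2504.05138, 2025.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## Appendix A: PROOFS

### A.1 Notations and Definitions

We drop the index $m$ when only one task is involved. For admissible $b$, let $\mu=\min\{\sqrt b,\beta G\}$. Admissibility and (1) give

$$1/64\le\mu\le K\beta.\tag{6}$$

For a tier, $n\beta\le\nu\le2n\beta$ and $\sigma_g/a=200J\beta G$. Hence $Q\le400J\mu$ and $k\le1+400\mu+40000JS\beta^2$. With (6), this gives

$$Q\le2000JK\beta\le\nu\le8000JK\beta,\qquad \nu k\lesssim J^2q(b).\tag{7}$$

In particular, $\nu$ is a dyadic integer. Finally, (2) implies

$$q(j)\ge(j/b)^{3/2}q(b)\qquad\text{for }j\ge b.\tag{8}$$

### A.2 Intermediate Lemmas

**Lemma 1 (Tiers).** *We have $b\le|V_{m,b}|\le5b$, and task $m$ omits at most $N/(10G_m)$ clients. Every $i\in V_{m,b}$ satisfies $K_m\beta h_{i,m}\le D$ and $h_{i,m}q_m(b)/b\le6C$. Every client $i$ satisfies*

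$$\sum_{(m,b):\,i\in V_{m,b}}h_{i,m}q_m(b)/b\le6JC.$$

**Lemma 2 (Estimation).** *The error $e_t=\|g^{(t)}-\nabla f(x^{(t)})\|$ satisfies $(\mathbb Ee_t^2)^{1/2}\le0.22\,\varepsilon$.*

**Lemma 3 (Maximum load).** *Suppose each of $Z_1,\dots,Z_N$ is a sum of independent nonnegative terms, each of which is constant or at most $H$. Then $\mathbb E\max_iZ_i\le2\max_i\mathbb EZ_i+H\ln N$.*

**Lemma 4 (Hard task).** *There are absolute constants $c_0,\delta_0\in(0,1)$ with the following property. Fix an algorithm that reaches accuracy $c_0\varepsilon$, a task, an admissible $b$, and an integer $1\le\gamma\le\lceil\mu^2\rceil$. Set*

$$\Lambda=\lceil K\beta/\sqrt\gamma\rceil,\qquad p=\frac\gamma{\gamma+S\beta^2},\qquad \gamma_0=\lfloor\delta_0\gamma\rfloor+1.$$

*Let $B_1,\dots,B_\Lambda$ be any sets of $b$ clients. There is a random instance of the task satisfying Assumptions 1–3, whose oracle tosses a fresh coin $\xi\sim\mathrm{Bernoulli}(p)$ for each finished computation, such that the following event has probability at least $1/2$.*

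*For each $j\le\Lambda$, clients in $B_j$ finish $\gamma_0$ computations of this task with $\xi=1$. For $j>1$, these computations start after those for $j-1$ have finished.*

*This holds whenever the instances of the other tasks are chosen independently of this one.*

### A.3 Proofs of Main Statements

#### Proof of Theorem 1(a)

*Accuracy.* Smoothness and (5) give

$$f(x^{(t+1)})\le f(x^{(t)})-\eta\|g^{(t)}\|+\eta e_t+L\eta^2/2.$$

Summing over $t$,

$$\frac1n\sum_t\|g^{(t)}\|\le\frac\Delta{\eta n}+\frac{L\eta}2+\frac1n\sum_te_t\le0.103\,\varepsilon+\frac1n\sum_te_t.$$

At the output index $\hat t$, the norm $\|g^{(\hat t)}\|$ is at most twice this average. Also $\mathbb Ee_{\hat t}^2\le\frac2n\sum_t\mathbb Ee_t^2$. Lemma 2 and Minkowski's inequality yield

$$(\mathbb E\|\nabla f(\hat x)\|^2)^{1/2}\le\big(2(0.103+0.22)+0.22\sqrt2\big)\varepsilon<\varepsilon.$$

*Time on one-model clients.* Fix a frequency $\nu$, and let $\bar Q$ be the largest $Q$ among its tiers. Then $\bar Q\le\nu$ and $\bar Q\le2\sqrt{5NJ}$, so

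$$\sum_{s=0}^{\nu-1}\min\{\ell(s),\bar Q\}=\nu\big(1+\tfrac12\log_2\bar Q\big)\lesssim J\nu.\tag{9}$$

A poll of size $u$ asks each client of its tier for at most $2u/b$ samples in expectation. A sample costs at most two gradients. The expected work of client $i$ in round $s$ is therefore at most

$$4\min\{\ell(s),\bar Q\}\sum\frac{h_{i,m}k}b\ \lesssim\ \min\{\ell(s),\bar Q\}\,\frac{J^3C}\nu.$$

Here the sum runs over the tiers of frequency $\nu$ that contain $i$, and we used (7) and Lemma 1.

Different tasks contribute independent amounts of work. Each contribution is constant or at most $2h_{i,m}\le H:=16000JD/\nu$, again by (7) and Lemma 1. By Lemma 3 and (9), the $\nu$ rounds of this frequency take expected time $O(J^4C+J^2D)$ in total. By (7), there are $O(J+\log\kappa)$ frequencies. This proves the first time bound.

*Time on pausing clients.* Draw all poll sets in advance. Give each task a nominal schedule that runs its own polls one after another.

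A poll lasts at most $2(1+u/b)\max_{i\in V}h_{i,m}$. By (7) and (9), the polls of a tier have total size $O(J^3q(b))$. Lemma 1 now shows that some $T_0=O(J^2D+J^4C)$ bounds both the length of every nominal schedule and the expected total work of every client.

Delay each nominal schedule by an independent uniform time in $[0,T_0]$. Let $Z_i(\tau)$ be the number of tasks using client $i$ at nominal time $\tau$. This is a sum of independent indicators, and its mean is at most $1$.

Advance nominal time at speed $1/\max\{1,\max_iZ_i(\tau)\}$. Each client can keep up by dividing its time among its current computations. By Lemma 3, the expected real time is at most $2T_0(3+\ln N)$. ∎

#### Proof of Theorem 1(b)

*Dilation.* Choose $m$ and $b$ attaining $D$. Apply Lemma 4 with $\gamma=1$, taking every $B_j$ to be the $b$ slowest clients for task $m$. With probability at least $1/2$, at least $K_m\beta$ computations run one after another, each lasting at least $(h_m)_{(b)}$. The expected time is at least $D/2$.

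*Congestion.* Choose $\pi$ attaining $C$. For each task, choose $b_m$ attaining its inner maximum in (3), and let $B^m$ be the $b_m$ clients with the largest $\pi_ih_{i,m}$.

Draw the tasks independently from Lemma 4, with every $B_j=B^m$. Use $\gamma=1$ if $S\beta^2\ge\mu$, and $\gamma=\lceil\mu^2\rceil$ otherwise.

Let $I_m$ count the computations of task $m$ finished by $B^m$. A coin is independent of whether its computation finishes, so $p\,\mathbb EI_m\ge\Lambda\gamma_0/2$. Therefore

$$\mathbb EI_m\ \ge\ \frac{\delta_0}2K\beta\,\frac{\gamma+S\beta^2}{\sqrt\gamma}\ \ge\ \frac{\delta_0}2K\beta\max\{\mu,S\beta^2\}\ \ge\ \frac{\delta_0}4q_m(b_m).\tag{10}$$

The total time is at least the working time of every client. It is thus at least the $\pi$-weighted average of these working times, and

$$\mathbb E[\text{time}]\ge\sum_m(\pi h_m)_{(b_m)}\,\mathbb EI_m\ge\delta_0C/4.$$

Both bounds are averages over valid instances, so the larger one holds for some fixed instance. ∎

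#### Proof of Corollary 1

Taking $\pi$ uniform on the $b$ slowest clients in (3) shows that $\mathcal T'\le D+C$. This gives the lower bound.

For the upper bound, let every task list the clients by decreasing $s_i$, and form the tiers from this list. Clients in tier $b$ have $s_i\le s_b$. A given client lies in the same tier for every task that uses it. Lemma 1 therefore holds with $\mathcal T'$ in place of $D$ and $C$, and the proof of Theorem 1(a) applies unchanged.

If all $s_i=1$, the maximum defining $\mathcal T'$ is attained at $b=N$, by (8). ∎

#### Proof of Corollary 2

Every size is admissible, and $q_m(b)=K_mb^{3/2}/N+K_mS_mb^3/N^3$. For a nonnegative vector $w$ and any $r>0$,

$$\max_b\,b\,w_{(b)}^r\ \le\ \sum_iw_i^r\ \le\ (1+\ln N)\max_b\,b\,w_{(b)}^r.$$

The case $r=1$ compares $D$ with $\|W\|_{\infty\to\infty}$. The cases $r=2/3$ and $r=1/3$ compare the two parts of $C$ with

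$$\max_\pi\sum_m\Big(\sum_iX_{mi}\pi_i^{2/3}\Big)^{3/2}\qquad\text{and}\qquad\max_\pi\sum_m\Big(\sum_iY_{mi}\pi_i^{1/3}\Big)^3.$$

These are the stated powers of operator norms. Indeed, $(\pi_i^{2/3})_i$ and $(\pi_i^{1/3})_i$ range over the nonnegative unit vectors of $\ell_{3/2}$ and $\ell_3$. ∎

#### Proof of Corollary 3

Discard candidates with $G<1$. Treat each remaining candidate of each unfinished task as a job. As a function of the vector of $K$-values, $\mathcal T(\cdot)$ is convex, monotone and positively homogeneous. It also satisfies $\mathcal T(y)\ge h_{\min}\max_jy_j$.

A *stage with budget $T$* chooses $y$ to maximize $\sum_j\log y_j$ subject to $\mathcal T(y)\le1$. It runs FedMRS with $K_j=Ty_j$ on the jobs for which (1) holds, and it tests the outputs. These values of $K_j$ lie in $[1,T/h_{\min}]$. The time analysis does not use Assumptions 1–3, so a stage takes expected time $O(J^4T\log(2NT/h_{\min}))$.

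Suppose $A$ tasks are unfinished. First-order optimality gives $\sum_jy'_j/y_j\le\Gamma A$ for every feasible $y'$. Take $y'_j=K_m/\mathcal T$ on the correct candidates and $y'_j=0$ elsewhere. Then at least $A/2$ correct candidates have $y_j\ge K_m/(2\Gamma\mathcal T)$.

If $T\ge2\Gamma\mathcal T$, each of these passes its test with probability at least $3/4$, by Markov's inequality. The expected number of unfinished tasks thus falls to at most $5A/8$.

Run $\lceil\log_{8/5}(8M)\rceil$ stages for each budget $T=h_{\min},2h_{\min},4h_{\min},\dots$. Once $T\ge2\Gamma\mathcal T$, each budget finishes all tasks with conditional probability at least $7/8$. The cost bound grows by a factor between $2$ and $4$ per doubling. Summing the geometric series proves the claim. ∎

#### Proof of Theorem 2

Let $\Lambda_m=(4N)^m$, and choose

$$K_m=N\Lambda_m,\quad G_m=N,\quad S_m=0,\quad h_{m,m}=\frac1{\Lambda_m},\quad h_{i,m}=\frac1{N^2\Lambda_m}\ \ (i\ne m).$$

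Then $D=1$. In (3), the size $b=1$ gives task $m$ a value of at most $\pi_m+N^{-2}$. A size $b\ge2$ gives at most $b^{3/2}/(N^2(b-1))\le2N^{-3/2}$. Hence $C\le3$.

Take $c_0\varepsilon$ as the target accuracy. This changes $\mathcal T$ by a constant factor, so Theorem 1(a) gives the claim for pausing clients.

For one-model clients, draw the tasks independently from Lemma 4 with $b=\gamma=1$. In task $m$, let $B_j=\{m\}$ for odd $j$, and let the sets with even $j$ cycle through all $N$ clients. Any $2N$ consecutive indices then involve every client.

On the event of the lemma, let $A_m$ be the union of the time intervals of the designated computations with odd $j$. Off that event, let $A_m=\emptyset$. Then $\mathbb E|A_m|\ge1/4$, where $|\cdot|$ denotes length.

Fix $m<m'$ and the interval $I$ of one computation in $A_m$. Client $m$ is occupied throughout $I$. The designated computations of task $m'$ that overlap $I$ have consecutive indices, and none of them runs on client $m$. There are therefore fewer than $2N$ of them, and at most $N$ have an odd index. It follows that

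$$|I\cap A_{m'}|\le N/\Lambda_{m'}=N(4N)^{m-m'}|I|.$$

Summing over $m'>m$, the later sets cover at most half of $A_m$. The total time is therefore at least $|\bigcup_mA_m|\ge\frac12\sum_m|A_m|$, whose expectation is at least $M/8$. ∎

### A.4 Proofs of Intermediate Lemmas

#### Proof of Lemma 1

By the minimax theorem, the value of (4) is

$$\max_\pi\sum_m\frac{q_m(b)}b\sum_{j\ge b}(\pi h_m)_{(j)}.$$

Every $j\ge b$ is admissible for the tasks in this sum. By (8) and the bound $\sum_{j\ge b}(b/j)^{3/2}\le3b$, the value is at most $3C$. Since $1-z_{i,m}\ge1/2$ outside $E_{m,b}$, every client $i$ satisfies

$$\sum_{m:\,b\in\mathcal B_m,\ i\notin E_{m,b}}h_{i,m}q_m(b)/b\le6C.\tag{11}$$

Moreover $|E_{m,b}|\le3(b-1)$, and $K_m\beta h_{i,m}\le D$ for $i\notin E_{m,b}$.

All clients of level below $b$ lie in $E_{m,b}$. Hence every client in $V_{m,b}$ has level at least $b$. Both $\beta$ and $q_m(b)/b$ increase with $b$, so the two bounds at the client's level imply the bounds at $b$. To bound the sum, group the tasks by the level of client $i$ and apply (11) to each of the at most $J$ groups.

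Tiers below $b^*$ have size $3b$. The last tier has size in $[b^*,5b^*]$, because $4b^*-3\le N<8b^*-3$.

Let $b_0$ be the least admissible dyadic size. Either $b_0=1$ or $b_0<N/(32G_m)$. In both cases $b_0\le b^*$, and the task omits $3(b_0-1)\le N/(10G_m)$ clients. ∎

#### Proof of Lemma 2

Given the past, the error of each poll has mean zero. Errors of different polls are therefore orthogonal.

Smoothness gives $\|\nabla f_i(w_s)-\nabla f_i(w_{s-\ell})\|\le\ell a$. A difference poll with lag $\ell$ thus has variance at most $(\ell^2a^2+2\sigma_l^2)/(k\ell)$. A poll with $\ell(s)\ge Q$ has variance at most $(\sigma_l^2+\sigma_g^2\mathbf 1\{kQ<|V|\})/(kQ)$.

Unrolling $\hat g_s$ gives one poll of the second kind and at most one difference poll for each dyadic $\ell<Q$. Its mean squared error, relative to the tier's average gradient at $w_s$, is at most

$$\frac{Qa^2+5\sigma_l^2}k+\frac{\sigma_g^2\,\mathbf 1\{kQ<|V|\}}{kQ}\le6Ja^2.$$

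The first term is at most $5Ja^2$ by the choice of $k$. For the second, $kQ\ge Q^2/J$. So if $kQ<|V|\le5b$, then $Q<\sqrt{5bJ}$, which forces $Q\ge\sigma_g/a$.

The task keeps at least $0.9N$ clients, so tier $b$ has weight at most $6\beta$. The error of $g^{(t)}$ has three parts.

1. Omitting clients contributes at most $\frac{N/(10G)}{0.9N}\sigma_g=\varepsilon/9$.
2. Using $w_s$ in place of $x^{(t)}$ contributes at most $6\beta a=6L\eta$ per tier, hence at most $6JL\eta$ in total.
3. By orthogonality, the poll errors have total mean square at most $J\cdot36\cdot6J(L\eta)^2\le(15JL\eta)^2$.

Thus $(\mathbb Ee_t^2)^{1/2}\le\varepsilon/9+21\varepsilon/200\le0.22\,\varepsilon$. ∎

#### Proof of Lemma 3

Since $e^u\le1+2u$ on $[0,1]$, independence gives $\mathbb Ee^{Z_i/H}\le e^{2\mathbb EZ_i/H}$. By Jensen's inequality, $\mathbb E\max_iZ_i\le H\ln\sum_i\mathbb Ee^{Z_i/H}$. ∎

**Remark 1 (Random delays).** Suppose each computation lasts $h_{i,m}(1+2E)$, where $E$ is an independent standard exponential variable. The lower bound is unchanged, because computations only become longer. If $2h_{i,m}\le H$, the duration $U$ of a sample satisfies $\mathbb Ee^{U/(8H)}\le1+O(h_{i,m}/H)$. The proof of Lemma 3 then applies to each round with different constants. Hence Theorem 1 continues to hold on one-model clients.

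#### Proof of Lemma 4

**Step 1: The chain.** Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\chi=1-\theta$. Fix a smooth nondecreasing function $\Phi\ge0$ with compactly supported derivative and with $\Phi(t)=2+t$ on $[-1,1]$.

Let $\delta=1/(8\sqrt\gamma)$, and let $R_0\ge1$ be an absolute constant chosen below. For blocks $z_1,\dots,z_\Lambda\in\mathbb R^\gamma$, define

$$\omega(z_j)=\chi\!\left(\frac{\operatorname{dist}^2(z_j,[-\delta,\delta]^\gamma)}{2R_0^2}\right),\qquad y_{j,r}=\sqrt\gamma\,z_{j,r}\,\omega(z_j),\qquad y_j=\frac1\gamma\sum_{r=1}^\gamma y_{j,r}.$$

Set $y_0=1$ and

$$F(z)=-\sum_{j=1}^\Lambda\theta(y_{j-1})\Phi(y_j),\qquad \Psi_j(z)=\theta(y_{j-1})\,\chi\Big(16\sum_{j'\ge j}(y_{j'}-\tfrac14)_+^2\Big).$$

Call a function *tame* if its values, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants. Products of tame functions are tame. If $\phi$ is the squared distance to a closed convex set, then $\|\nabla\phi\|=2\sqrt\phi$ and $\nabla\phi$ is $2$-Lipschitz. Hence $\chi(c\phi)$ is tame for every absolute constant $c>0$. Both cutoffs above have this form, in the variables $z_j$ and $y$ respectively.

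We have $\omega=1$ for $\|z_j\|\le R_0$, $\omega=0$ for $\|z_j\|\ge2R_0$, and $\|\nabla\omega\|\lesssim1/R_0$. Thus $\|\nabla y_j\|$ is bounded independently of $R_0$. As a function of $y$, $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. So $\|\nabla_{z_j}F\|\le c_2$ for an absolute constant $c_2$ that does not depend on $R_0$. Fix $R_0=2c_2+1$.

Now $y_j$ and $y_{j,r}/\sqrt\gamma$ are tame, and each depends on one block only. It follows that $\nabla F$ is $O(1)$-Lipschitz and that every $\Psi_j$ is tame.

If $\Psi_j>0$, then $y_{j-1}>1/2$ and $y_{j'}<1/2$ for all $j'\ge j$. At any point, therefore, at most one $\Psi_j$ is nonzero. Since $\Psi_j\ge0$, its gradient vanishes wherever it does.

**Step 2: Embedding and gradient barrier.** Let $(v_{j,r})$ be a uniformly random orthonormal family of $\Lambda\gamma$ vectors in $\mathbb R^d$. For a large absolute constant $c_3$, set

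$$R=c_3\sqrt\Lambda,\qquad \rho(x)=x\,\chi\!\left(\frac{\|x\|^2}{2R^2}\right),\qquad z_{j,r}=\langle v_{j,r},\rho(x)\rangle,\qquad \bar F(x)=F(z)+\frac{\|x\|^2}4.$$

Then $\|\rho\|\le2R$. The Jacobian of $\rho$ is bounded independently of $R$ and is $O(1/R)$-Lipschitz. Since $\|\nabla F\|\le c_2\sqrt\Lambda$, the function $\bar F$ is $O(1)$-smooth. Also $\bar F(0)-\inf\bar F\lesssim\Lambda$. We claim that

$$\text{if }y_j<1\text{ for some }j,\text{ then }\|\nabla\bar F(x)\|\ge1/2.\tag{12}$$

If $\|x\|\ge R$, the gradient $x/2$ of the quadratic term gives (12), provided $c_3$ is large enough. Otherwise $\rho$ is the identity near $x$. Take the least $j$ with $y_j<1$. The component of $\nabla\bar F$ in block $j$ is $\nabla_{z_j}F+z_j/2$. Its norm is at least $1/2$ if $\|z_j\|\ge R_0$.

If $\|z_j\|<R_0$, then $\omega=1$ near $z_j$. The derivative of $\bar F$ along the unit vector $\sum_rv_{j,r}/\sqrt\gamma$ equals $\partial F/\partial y_j+y_j/2$. Since $\theta(y_{j-1})=1$, this is at most $-\Phi'(y_j)+y_j/2\le-1/2$. This proves (12).

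**Step 3: Client functions and oracle.** Note that $\gamma\le b$. Split each $B_j$ into groups $B_{j,1},\dots,B_{j,\gamma}$, each of size at least $b/(2\gamma)$. For $i\in B_{j,r}$, set $r(i,j)=r$ and $\alpha_{i,j}=N/(\gamma|B_{j,r}|)\le2/\beta$. For $i\notin B_j$, set $\alpha_{i,j}=0$ and $r(i,j)=1$. Define

$$H_i^\zeta(x)=\bar F(x)+\sum_j\Psi_j\cdot\big(y_j-\zeta\,\alpha_{i,j}\,y_{j,r(i,j)}\big).$$

Client $i$ holds $H_i^1$, and its oracle returns $\nabla H_i^{\xi/p}$. The oracle is unbiased because $H_i^\zeta$ is affine in $\zeta$. The client functions average to $\bar F$ because $\frac1N\sum_i\alpha_{i,j}y_{j,r(i,j)}=y_j$.

Each summand is $O(\sqrt\gamma/\beta)$ times a tame function of $z$ when $\zeta=1$. At any two points, at most two summands have a nonzero gradient. Hence the smoothness of $H_i^1$ and the norm $\|\nabla H_i^1-\nabla\bar F\|$ are both $O(\sqrt\gamma/\beta)$. In the same way, the oracle variance is $O((1/p-1)\gamma/\beta^2)=O(S)$.

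Rescale by setting

$$f_i(x)=A\lambda H_i^1(x/\lambda),\qquad A=4c_0\varepsilon,\qquad \lambda=\frac{c_4A\sqrt\gamma}{\beta L},$$

and scale the oracle accordingly. A large absolute constant $c_4$ makes every $f_i$ $L$-smooth. By (6), $\sqrt\gamma\le65\mu$ and $\Lambda\le66K\beta/\sqrt\gamma$. The heterogeneity is therefore $O(c_0\sigma_g)$, the variance is $O(c_0^2\sigma_l^2)$, and the gap is $O(A\lambda\Lambda)=O(c_0^2\Delta)$. A small absolute constant $c_0$ gives Assumptions 1–3.

By (12) and Markov's inequality, the algorithm's output has all $y_j\ge1$ with probability at least $3/4$. From here on we use unscaled coordinates.

**Step 4: What a reply reveals.** We compare the real run with an *ideal run* that maintains a set of known vectors, initially empty. The *frontier* is the first block that is not completely known, or $\Lambda+1$ if there is none.

Consider a computation on client $i$ that started when the frontier was $j$. When it finishes, the ideal run does the following.

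- If $j\le\Lambda$, $i\in B_j$ and $\xi=1$, the vector $v_{j,r(i,j)}$ becomes known. If block $j$ then has at least $\gamma_0$ known vectors, the whole block becomes known.
- The reply is computed with all vectors replaced by zero, except those known at the start and, in the case above, $v_{j,r(i,j)}$.

Call a point $x$ *safe* if $|\langle v,\rho(x)\rangle|<\delta$ for every vector $v$ that is unknown when $x$ is chosen. We show that the ideal and real replies agree at safe points.

Set $\delta_0=(32R_0)^{-2}$, and let $j\le\Lambda$ be the frontier; the case $j=\Lambda+1$ is trivial. Each block $j'\ge j$ has at most $\delta_0\gamma$ known vectors. Either $\omega(z_{j'})=0$ or $\|z_{j'}\|\le2R_0$. At a safe point, Cauchy–Schwarz therefore gives

$$|y_{j'}|\le2R_0\sqrt{\delta_0}+\sqrt\gamma\,\delta<1/4\qquad\text{for all }j'\ge j.\tag{13}$$

Near such a point, all terms of $H_i^\zeta$ with index above $j$ vanish. The terms with index below $j$ depend only on earlier blocks. Since $\Psi_j=\theta(y_{j-1})$ and $\Phi(y_j)=2+y_j$ there, the two terms with index $j$ add up to

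$$-\theta(y_{j-1})\big(2+\zeta\,\alpha_{i,j}\sqrt\gamma\,z_{j,r(i,j)}\,\omega(z_j)\big).$$

Locally, $\omega$ does not depend on coordinates of absolute value below $\delta$. The only unknown vector that can appear is thus $v_{j,r(i,j)}$, and it appears only if $\xi=1$ and $i\in B_j$. The same formulas hold after the other unknown vectors are set to zero. Hence the two replies agree.

**Step 5: Points are safe.** By Markov's inequality, there is a number $Z$, independent of $d$, such that the real run makes at most $Z$ requests with probability at least $7/8$.

Condition on all randomness other than the vectors $v_{j,r}$, including the other tasks. In the ideal run, every choice is a function of the vectors known at that time. This includes the choice of which vector becomes known next. Given the known vectors, each unknown vector is therefore uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

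$$\Pr\big(|\langle v,\rho(x)\rangle|\ge\delta\big)\le\frac{4R^2}{\delta^2(d-\Lambda\gamma)}.$$

For large $d$, a union bound shows that the first $Z$ requests and the output of the ideal run are all safe with probability at least $7/8$. By Step 4 and induction, the two runs then coincide whenever the real run makes at most $Z$ requests.

Combining this with Step 3, with probability at least $1/2$ the runs coincide and the output is a safe point with all $y_j\ge1$. By (13), the final frontier must then be $\Lambda+1$.

Finally, block $j$ becomes completely known only after $\gamma_0$ computations with $\xi=1$ have finished on $B_j$, each of them started after block $j-1$ became completely known. These are the required computations. ∎
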